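\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\title{A common-order proof of two characterizations\\ of top trading cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For housing markets with unrestricted strict preferences, Chen, Jiao, Zhang and
Zhang showed that top trading cycles (TTC) is the only rule that is individually
rational, pair-efficient and truncation-invariant. We give a simpler proof. Each
agent is given one alternative report, which keeps her ranking down to her TTC
assignment and lists the other objects in the order in which TTC removes them.
Because this order is common to all agents, a rule that departs from TTC must
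leave some pair wanting to trade. No induction over the trading cycles or their
lengths is needed. When endowments may vary, the same pair also yields their
characterization by endowments-swapping-proofness in place of pair-efficiency.
\end{abstract}

\section{Introduction}

In the housing market of \cite{SS}, each of finitely many agents owns one object
and ranks all objects strictly. Gale's top trading cycles (TTC) rule reallocates
the objects. It selects the unique competitive allocation \citep{RP} and is
strategy-proof \citep{Roth}.

On the domain of all strict preferences, \cite{Ma} characterized TTC by individual
rationality, Pareto efficiency and strategy-proofness.\footnote{Other proofs are
due to \cite{Sv}, \cite{Anno} and \cite{Se}.} \cite{FW} replaced Pareto efficiency
with endowments-swapping-proofness, and \cite{Ek} weakened it to pair-efficiency.
\cite{CJZZ} then weakened strategy-proofness to truncation-invariance in all three
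results. Their main theorem is that individual rationality, pair-efficiency and
truncation-invariance characterize TTC. The question addressed here is how little
work that theorem requires.

The closest earlier proofs are the short proof of Ekici's theorem by \cite{ES},
its adaptation to truncation-invariance by \cite{CJZZ}, and the direct proof of
Ekici's theorem by \cite{GT}. These proofs, and Ekici's original one, have two
stages. The first reaches a profile at which each member of a trading cycle ranks
her endowment immediately after her TTC assignment. Pair-efficiency does not force
a cycle of three or more agents to trade at such a profile, so the second stage
walks around the cycle with further reports.\footnote{\cite{GT} review this common
structure. Profiles of the same kind are central in \cite{EY}, who characterize
TTC among strategy-proof rules by rationality requirements for individuals and
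pairs.} The present paper makes two contributions.

First, it replaces the two stages by a single construction. Below their TTC
assignments, all agents rank objects in \emph{the same} order, the order in which
TTC removes them. Truncation-invariance lets us assume that every agent who misses
her TTC assignment reports in this way. Individual rationality shows that all such
agents are worse off than under TTC. The one whose object comes first in the common
order can then trade with the holder of her TTC assignment. Each axiom is used
once, and no cycle is ever written out (Theorem~\ref{thm:pair}).

Second, the same two agents give a one-paragraph uniqueness proof for the
characterization by individual rationality, endowments-swapping-proofness and
truncation-invariance (Theorem~\ref{thm:swap}). Table~1 compares the proofs that
use pair-efficiency.

\begin{center}
\small
\textbf{Table 1.} Uniqueness proofs under individual rationality and
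pair-efficiency

\smallskip
\begin{tabular}{p{3.1cm}|c|p{4.6cm}|p{5.4cm}}
\hline
Proof & Axiom & Outer argument & Second stage\\
\hline
\cite{Ek} & SP & earliest, then shortest, unexecuted cycle
 & reports that produce a shorter unexecuted cycle\\
\cite{ES} & SP & fewest acceptable objects
 & one agent lists the cycle's objects in cyclic order\\
\cite{CJZZ} & TI & fewest acceptable objects, with a four-part structure lemma
 & as above, with a lemma keeping the cycle's objects inside it\\
\cite{GT} & SP & induction over cycles, and over agents within a cycle
 & induction backward around the cycle\\
This paper & TI & one maximal set of agents & none\\
\hline
\end{tabular}

\smallskip
SP is strategy-proofness and TI is the weaker axiom of truncation-invariance.
\end{center}

The theorems are those of \cite{CJZZ}, and several tools are borrowed. Reading the
steps of TTC as prices goes back to Gale \citep{SS}, and adding up budget
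inequalities is standard. Changing reports one agent at a time below the TTC
assignment follows \cite{Ma}, and extremal counterexamples were used by \cite{Se}.
Giving agents a shared ranking is a familiar device in house allocation \citep{Sv};
its nearest relative in this problem is the cyclically ordered report that
\cite{ES} give to one agent. Splitting a cycle by a swap of endowments comes from
\cite{FW}. What appears to be new is to use the removal order in every agent's
report, which makes the second stage unnecessary.

Section~2 sets out the model and Section~3 the incentive axiom. Section~4 proves
the characterizations, Section~5 comments on the argument, and Section~6 concludes.
The proofs rely on no outside result.

\section{Preliminaries}

\subsection{Model}

There are a set $N$ of $n\ge2$ \textbf{agents} and a set $H$ of $n$
\textbf{objects}. An \textbf{allocation} is a bijection $x:N\to H$, written
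$i\mapsto x_i$. An \textbf{economy} is a pair $e=(P,\omega)$, where each $P_i$ is a
strict linear order on $H$ and the allocation $\omega$ gives the
\textbf{endowments}. We write $h\,R_i\,h'$ if $h\,P_i\,h'$ or $h=h'$. For
$S\subseteq N$, the profile $(Q_S,P_{-S})$ is obtained from $P$ by replacing $P_i$
with $Q_i$ for each $i\in S$. A \textbf{rule} $\varphi$ assigns an allocation to
every economy. All strict preferences are admissible.

\subsection{Axioms}

Let $\omega^{ij}$ be $\omega$ with the endowments of $i$ and $j$ exchanged. A rule
$\varphi$ has one of the following properties if the stated condition holds at
every economy $(P,\omega)$, where $y=\varphi(P,\omega)$.

\begin{itemize}
\item \textbf{Individual rationality:} $y_i\,R_i\,\omega_i$ for all $i$.
\item \textbf{Pareto efficiency:} no allocation $z\ne y$ has $z_i\,R_i\,y_i$ for
all $i$.
\item \textbf{Pair-efficiency:} no $i,j$ have $y_j\,P_i\,y_i$ and $y_i\,P_j\,y_j$.
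\item \textbf{Endowments-swapping-proofness:} no $i,j$ have
$\varphi_i(P,\omega^{ij})\,P_i\,y_i$ and $\varphi_j(P,\omega^{ij})\,P_j\,y_j$.
\item \textbf{Strategy-proofness:} $y_i\,R_i\,\varphi_i((P_i',P_{-i}),\omega)$ for
all $i$ and $P_i'$.
\end{itemize}
Pareto efficiency implies pair-efficiency.

\subsection{The top trading cycles rule}

At each step of the \textbf{TTC algorithm}, every remaining agent points to the
owner of her best remaining object. One of the resulting cycles is chosen. Its
members receive the objects they asked for and leave with them. The final
allocation is $\tau(e)$.

Let $x$ be the outcome of a run, and let $t(h)$ be the step at which object $h$
leaves. For every agent $i$ and object $h$,
\begin{equation}\label{eq:support}
t(x_i)=t(\omega_i),\qquad\text{and}\qquad
h\,P_i\,x_i\ \Longrightarrow\ t(h)<t(\omega_i).
\end{equation}
Indeed, $x_i$ and $\omega_i$ leave together, and $x_i$ is the best object still
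present for $i$ at that step.

These two facts are all that the uniqueness part of Theorem~\ref{thm:pair} needs.
For the converse and for Theorem~\ref{thm:swap} we also use the uniqueness of the
competitive allocation \citep{RP}, in the following form. It shows in particular
that $\tau(e)$ does not depend on the order in which cycles are chosen.

\begin{Lemma}\label{lem:price}
If an allocation $x$ and a function $t:H\to\mathbb R$ satisfy \eqref{eq:support}
at $e=(P,\omega)$, then every run of the algorithm at $e$ produces $x$.
\end{Lemma}

\begin{proof}
Let a run produce $z$, and suppose that $z$ and $x$ agree on the agents who leave
before a cycle $C$. For $i\in C$, the object $x_i$ is still present when $C$ is
chosen, so $z_i\,R_i\,x_i$. Hence $t(z_i)\le t(\omega_i)$, strictly unless
$z_i=x_i$. The members of $C$ share out their own endowments, so the two sides have
the same sum over $C$. Thus $z$ and $x$ agree on $C$, and the lemma follows by
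induction.
\end{proof}

\section{The axiom based on truncation strategies}

Following \cite{Chen}, call $P_i'$ a \textbf{truncation} of $P_i$ at $h$ if every
object above $h$ in $P_i'$ occupies the same position in $P_i$ as in $P_i'$. Two
observations are immediate.
\begin{itemize}
\item[(a)] Two preferences that agree from the top down to and including $h$ are
truncations of each other at $h$.
\item[(b)] If $P_i'$ is a truncation of $P_i$ at $h$, then $h'\,P_i'\,h$ implies
$h'\,P_i\,h$. This is because the objects above $h$ in $P_i'$ fill the top
positions of $P_i$.
\end{itemize}
A rule is \textbf{truncation-invariant} \citep{CJZZ} if
$\varphi_i((P_i',P_{-i}),\omega)=\varphi_i(P,\omega)$ whenever $P_i'$ is a
truncation of $P_i$ at $\varphi_i(P,\omega)$. The axiom places no restriction on
what the other agents receive.

The following facts are known. We include proofs for completeness.

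\begin{Proposition}\label{prop:easy}
(i) Every strategy-proof rule is truncation-invariant. (ii) The TTC rule is
individually rational, Pareto efficient, truncation-invariant and
endowments-swapping-proof.
\end{Proposition}

\begin{proof}
(i) Suppose $i$ receives $h$ with $P_i$, and $h'\neq h$ with a truncation $P_i'$ of
$P_i$ at $h$. Strategy-proofness at $P_i'$ gives $h'\,P_i'\,h$. By (b),
$h'\,P_i\,h$, against strategy-proofness at $P_i$.

(ii) Take $x=\tau(P,\omega)$ and $t$ from a run. By \eqref{eq:support},
$\omega_i\,P_i\,x_i$ is impossible, and an allocation $z$ that Pareto dominates $x$
would have $\sum_i t(z_i)<\sum_i t(\omega_i)$, which is also impossible. By (b), a
truncation at $x_i$ preserves \eqref{eq:support}, so by Lemma~\ref{lem:price} it
preserves the outcome. Finally, let $i$ and $j$ swap endowments, where
$t(\omega_i)\le t(\omega_j)$. The cycles that left before step $t(\omega_i)$ contain
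neither agent, so they can still be removed first. They take away every object that
$i$ prefers to $x_i$, so $i$ does not gain.
\end{proof}

\section{The characterizations}

\begin{Theorem}[\citealp{CJZZ}]\label{thm:pair}
On the domain of all strict preferences, TTC is the only rule that is individually
rational, pair-efficient and truncation-invariant.
\end{Theorem}

The idea is that two agents who rank their unwanted objects alike are easy to bring
into a trade. Step~1 below makes the disappointed agents rank alike, Step~2 shows
that nobody does better than under TTC, and Step~3 names the pair.

\begin{proof}
TTC has the three properties by Proposition~\ref{prop:easy}. Let $\varphi$ have
them, and suppose that $\varphi(P,\omega)\ne x=\tau(P,\omega)$. Keep $\omega$ fixed
and drop it from the arguments of $\varphi$.

Take $t$ from a run of TTC, and write the objects in a list $L$ in nondecreasing
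order of $t$. Agent $i$'s \textbf{head} is the set of objects $h$ with
$h\,R_i\,x_i$, and the other objects form her \textbf{tail}. Let $Q_i$ rank her
head first, as in $P_i$, and then her tail, as in $L$.

Choose a maximal set $S\subseteq N$, possibly empty, such that
\[
y=\varphi(Q_S,P_{-S})\ne x,
\]
and let $D=\{i:y_i\ne x_i\}$.

\medskip\noindent
\textbf{Step 1.} \emph{Every agent $i\in D$ reports $Q_i$; that is, $D\subseteq S$.}

If $i\notin S$, then by maximality she receives $x_i$ when she switches to $Q_i$.
By (a) and truncation-invariance, she keeps $x_i$ when she switches back. So
$y_i=x_i$.

\medskip\noindent
\textbf{Step 2.} \emph{Every agent $i$ has $t(y_i)=t(\omega_i)$, and every agent in
$D$ receives an object in her tail.}

If $y_i$ is in $i$'s head, then $t(y_i)\le t(\omega_i)$ by \eqref{eq:support}. If
it is in her tail, she reports $Q_i$, and individual rationality puts $\omega_i$
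weakly later in that tail. So again $t(y_i)\le t(\omega_i)$. Summed over all
agents, both sides equal $\sum_{h\in H}t(h)$, so equality holds for each $i$. By
\eqref{eq:support}, no agent receives an object above $x_i$.

\medskip\noindent
\textbf{Step 3.} \emph{Two agents in $D$ prefer each other's assignments.}

Let $i$ be the agent in $D$ whose assignment $y_i$ comes first in $L$, and let $j$
be the agent with $y_j=x_i$. Then $j\ne i$, so $y_j\ne x_j$ and $j\in D$. Agent $i$
prefers $y_j=x_i$ to $y_i$, which is in her tail. Agent $j$ prefers $y_i$ to $y_j$,
because $y_j$ is in her tail and $y_i$ precedes it in $L$. This contradicts
pair-efficiency at $(Q_S,P_{-S})$.
\end{proof}

The proof never changes $\omega$, so the theorem also holds for rules defined at a
single endowment profile. Since TTC is Pareto efficient, we obtain the following.

\begin{Corollary}[\citealp{CJZZ}]\label{cor:pareto}
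On the domain of all strict preferences, TTC is the only rule that is individually
rational, Pareto efficient and truncation-invariant.
\end{Corollary}

The pair found in Step~3 also handles swaps of endowments.

\begin{Theorem}[\citealp{CJZZ}]\label{thm:swap}
On the domain of all strict preferences and all endowment profiles, TTC is the only
rule that is individually rational, endowments-swapping-proof and
truncation-invariant.
\end{Theorem}

Both agents of the pair are disappointed, and they lie on one trading cycle. By
exchanging endowments they cut that cycle in two without changing the TTC
allocation. We therefore start from a counterexample with as many cycles as
possible.

\begin{proof}
TTC has the three properties by Proposition~\ref{prop:easy}. Suppose that
$\varphi\ne\tau$ has them. The trading cycles of an economy $(P,\omega)$ with TTC
allocation $x$ are the cycles of the permutation $\omega^{-1}\circ x$ of $N$. Among
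the economies where $\varphi$ and $\tau$ differ, choose $(P,\omega)$ with the most
trading cycles. Steps~1--3 use pair-efficiency only in their last sentence, so we
may construct $t$, $P'=(Q_S,P_{-S})$, $y=\varphi(P',\omega)$ and $i\ne j$ as there.
Step~2 gives
\[
x_i\,P_i'\,y_i,\qquad x_j\,P_j'\,y_j,\qquad
t(\omega_j)=t(y_j)=t(x_i)=t(\omega_i).
\]
The equalities, and the fact that $P'$ leaves all heads unchanged, show that $x$
and $t$ satisfy \eqref{eq:support} at $(P',\omega^{ij})$. By Lemma~\ref{lem:price},
$\tau(P',\omega^{ij})=x$. Only one cycle leaves at each step, so $i$ and $j$ lie on
the same cycle of $\omega^{-1}\circ x$. Composing with the transposition $(i\,j)$
splits that cycle in two, so
$(\omega^{ij})^{-1}\circ x=(i\,j)\circ\omega^{-1}\circ x$ has one more cycle. By
the choice of $(P,\omega)$, we have $\varphi(P',\omega^{ij})=x$. Thus $i$ and $j$
both gain by swapping endowments at $(P',\omega)$, a contradiction.
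\end{proof}

By Proposition~\ref{prop:easy}(i), these results contain the uniqueness statements
of \cite{Ek}, \cite{Ma} and \cite{FW}, respectively.

\section{Discussions}

\subsection{On the common order}

Three agents suffice to show why the earlier proofs need a second stage and this
one does not.

\begin{Example}
Let $\omega=(h_1,h_2,h_3)$ and let $L$ be $h_1,h_2,h_3$. At both profiles below,
TTC selects $x=(h_2,h_3,h_1)$.
\[
\begin{array}{ccc}
P_1&P_2&P_3\\ \hline
h_2&h_3&h_1\\
h_1&h_2&h_3\\
h_3&h_1&h_2
\end{array}
\qquad\qquad
\begin{array}{ccc}
Q_1&Q_2&Q_3\\ \hline
h_2&h_3&h_1\\
h_1&h_1&h_2\\
h_3&h_2&h_3
\end{array}
\]
At $P$, where endowments are ranked second, the no-trade allocation is both
individually rational and pair-efficient. At $Q$, the individually rational
allocations other than $x$ are $(h_1,h_2,h_3)$, $(h_1,h_3,h_2)$ and
$(h_2,h_1,h_3)$. They are upset by the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$,
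respectively.
\end{Example}

The construction requires the reports $Q_i$ to be admissible. It therefore does not
replace the argument of \cite{GT}, which under strategy-proofness also covers
restricted domains satisfying their top-two condition.

\subsection{On truncation-invariance}

Truncation-invariance enters only in Step~1, and only through observation (a).
Theorems~\ref{thm:pair} and~\ref{thm:swap} and Corollary~\ref{cor:pareto} therefore
remain true if one asks only that an agent's assignment be unaffected when she
reorders the objects \emph{below} it.\footnote{The alternative proof of
Theorem~\ref{thm:pair} in Appendix~A of \cite{CJZZ} also invokes the axiom only for
changes of this kind.} This requirement is strictly weaker. Consider the rule that
gives agent~1 her second choice and hands the remaining objects to the other agents
in a fixed order. It meets the requirement, but agent~1 changes her assignment by
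moving it to the top of her list.

\section{Conclusions}

With unrestricted strict preferences, the characterization of TTC by individual
rationality, pair-efficiency and truncation-invariance follows from one alternative
report per agent, one maximal set and one sum. The alternative reports share the
order in which TTC removes objects, and this common order exhibits the trading pair
directly. A count of cycles turns the same pair into a proof of the
characterization by endowments-swapping-proofness.

\end{document}
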